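# On Bernoulli shift representations of stationary Gibbs point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a stationary Gibbs point process with bounded, finite-range Papangelou conditional intensity is a function of i.i.d. variables with decaying physical dependence coefficients. In the plane, we prove that a representation with superpolynomially decreasing coefficients exists if and only if the process is β-mixing at a superpolynomial rate. Exponential α-mixing is also sufficient there. For attractive processes in any dimension, such a representation exists if and only if the process is tail trivial and the covariances of its point counts decrease superpolynomially. Uniqueness of the Gibbs measure is not assumed, and we give an example with coexisting phases. The proofs rest on a construction, valid in every dimension, which only requires mixing under typical boundary conditions.

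**Keywords:** Gibbs point process, Bernoulli shift, physical dependence measure, mixing, m-dependent approximation, phase coexistence.

## 1 Introduction

Gibbs point processes, and pairwise interaction processes in particular, are the standard models for patterns of interacting points. Limit theorems for their statistics often use a weak dependence hypothesis, of which there are two main kinds. The first is mixing. The second, due to [25] and extended to random fields in [6], asks that the data be a function of i.i.d. variables, and that resampling one variable have little effect far away. It provides $m$-dependent approximations, and with them moment inequalities, central limit theorems and invariance principles ([5], [6]).

Morsli [16] used the second hypothesis to study the asymptotic normality of a kernel estimator of the pairwise interaction function. The representation and the decay of its coefficients are assumed in that paper and are not verified for any model. A Gibbs process is specified by conditional distributions and comes with no i.i.d. variables, so it is not clear which processes are covered.

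The general constructions with rates that we know of work in uniqueness regimes. Gibbs point processes have been built from Poisson processes under non-percolation conditions ([7], [13]). For finite-valued Markov fields, finitary codings were obtained in [24], [10] and [23]. The closest result is that of Spinka [23], who obtains a coding radius with a power-law tail from exponential weak spatial mixing, and an exponential tail from exponential strong spatial mixing. These conditions are uniform over boundary conditions and force uniqueness. Indeed, phase coexistence obstructs finitary coding ([24]). Some coexisting phases are known to be Bernoulli by ergodic theory, which gives no rate (see [2]), and particular spin models can be treated through their random-cluster representation ([11]). The opposite implication, from physical dependence to mixing, is studied for time series in [12].

Our aim is to characterize the hypothesis through the law of the observed process alone. We assume that the conditional intensity is bounded and has finite range. In the plane, we show that physical dependence and β-mixing are equivalent at superpolynomial rates, and also at stretched exponential rates. We also show that exponential α-mixing implies both. For attractive, tail trivial processes in any dimension, we reduce the hypothesis to a condition on second moments. We do not know whether the planar equivalence holds for all Gibbs processes when $d\ge3$.

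The construction runs block updates from the past, as in [21], [24] and [23], and fills each block in a bounded number of stages, an idea found in [23] and [1]. Unlike in coupling from the past, we follow a single trajectory started in equilibrium. Only typical boundary conditions then occur, and the coding need not be finitary. In the plane we prove the mixing property that this requires. It is a counterpart, for one Gibbs state, of the theorem of Martinelli, Olivieri and Schonmann ([14], see also [19]), and it shares their idea that a one-dimensional boundary cannot carry information far.

Section 2 introduces the processes and the mixing coefficients. The results are stated in Section 3 and proved in Section 4.

## 2 Basic tools

Let $N_{lf}$ be the space of locally finite subsets of $\mathbb R^d$. Fix $z,R>0$ and a measurable, translation invariant function $\lambda:\mathbb R^d\times N_{lf}\to[0,z]$ such that

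$$\lambda(u,\mathbf x)=\lambda(u,\mathbf x\cap B(u,R)),\qquad \lambda(u,\mathbf x)\lambda(v,\mathbf x\cup\{u\})=\lambda(v,\mathbf x)\lambda(u,\mathbf x\cup\{v\}).\tag{2.1}$$

Throughout the paper, $\mathbf X$ is a stationary Gibbs point process with conditional intensity $\lambda$. This means that $\mathrm E\sum_{u\in\mathbf X}f(u,\mathbf X\setminus u)=\mathrm E\int f(u,\mathbf X)\lambda(u,\mathbf X)\,du$ for all measurable $f\ge0$. The model of [16] is

$$\lambda(u,\mathbf x)=z\exp\Big(-\sum_{v\in\mathbf x}g(v-u)\Big),\tag{2.2}$$

where $g\ge0$ is even and vanishes outside $B(o,R)$.

For $i\in\mathbb Z^d$, let $\Lambda_i=R(i+[0,1)^d)$ and $X_i=(\mathbf X\cap\Lambda_i)-Ri$, and let $N_i$ be the number of points of $X_i$. For $V\subset\mathbb Z^d$, put $X_V=(X_i)_{i\in V}$ and $N_V=\sum_{i\in V}N_i$. Distances in $\mathbb Z^d$ refer to the maximum norm $|\cdot|$. We write $I_r=\{i:|i|\le r\}$, and $\partial V$ for the set of sites at distance one from $V$. The law of $Y$ is $\mathcal L(Y)$, and $\|P-P'\|=\sup_F|P(F)-P'(F)|$. The constants $C,c>0$ may change from line to line.

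Let $V$ be finite, let $\pi_V$ be the Poisson law of intensity $z$ on the cells of $V$, and put $\kappa=zR^d$. By the Dobrushin–Lanford–Ruelle equations ([18]), $\mathcal L(X_V\mid X_{V^c})$ has a density with respect to $\pi_V$ proportional to a product of factors $\lambda/z$, one for each point. This product lies in $[0,1]$ and equals one at the empty configuration, so the normalizing constant lies in $[e^{-\kappa|V|},1]$. We obtain two properties.

**(M)** $\mathcal L(X_V\mid X_{V^c})$ depends only on $X_{\partial V}$.

**(D)** $\mathcal L(X_V\mid X_{V^c})$ has density at most $e^{\kappa|V|}$ with respect to $\pi_V$, and gives mass at least $e^{-\kappa|V|}$ to the empty configuration.

By averaging, (D) remains true if we condition on only part of $X_{V^c}$. In particular, $N_0$ has moments of all orders.

For $A,B,H\subset\mathbb Z^d$, define

$$\beta(A,B\mid H)=\mathrm E\,\big\|\mathcal L(X_A\mid X_B,X_H)-\mathcal L(X_A\mid X_H)\big\|.$$

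This coefficient is symmetric in $A,B$ and nondecreasing in each of them. For $H=\emptyset$ it is the usual coefficient $\beta(A,B)$, the distance between $\mathcal L(X_A,X_B)$ and the product of its marginals. Let $\alpha(A,B)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(X_A)$ and $F\in\sigma(X_B)$. The mixing rates are

$$\alpha_*(r)=\sup\frac{\alpha(A,B)}{|A||B|},\qquad\beta_*(r)=\sup\frac{\beta(A,B)}{|A||B|},$$

where the suprema run over finite nonempty sets with $\operatorname{dist}(A,B)\ge r$.

## 3 Assumptions and the main results

A *representation* of $\mathbf X$ consists of i.i.d. variables $(\varepsilon_j)_{j\in\mathbb Z^d}$ and a measurable map $F$ such that the field

$$F(\varepsilon_{i-k},\,k\in\mathbb Z^d),\qquad i\in\mathbb Z^d,\tag{3.1}$$

has the law of $(X_i)$. We then identify the two fields. Let $X_i^\star$ be obtained by replacing $\varepsilon_0$ with an independent copy, and put

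$$q_i=\mathbb P(X_i\ne X_i^\star),\qquad\delta_{i,p}=\big\|\operatorname{card}(X_i\triangle X_i^\star)\big\|_p .$$

Thus the difference of two configurations is measured as a difference of counting measures. With this reading, the hypothesis (3.8)–(3.9) of [16], for the exponent $p=2$ used there, is the following.

**Condition $\mathscr P$.** There is a representation with $\sum_i|i|^{5d/2}\delta_{i,2}<\infty$.

Hölder's inequality gives, for $1\le p<p'<\infty$,

$$q_i^{1/p}\le\delta_{i,p}\le2\|N_0\|_{p'}\,q_i^{1/p-1/p'}.\tag{3.2}$$

Similarly, a local statistic $Y_i=f(X_{i+k},k\in I_r)$ satisfies $\|Y_i-Y_i^\star\|_p\le2\|Y_0\|_{p'}(\sum_{k\in I_r}q_{i+k})^{1/p-1/p'}$. It is therefore enough to control $q_i$.

We call a function of $r$ *rapidly decreasing* if it is $O(r^{-a})$ for every $a$, and *stretched exponential* if it is $O(\exp(-r^\gamma))$ for some $\gamma>0$. For sequences indexed by $i\in\mathbb Z^d$ we take $r=|i|$. By (3.2), $(q_i)$ has either property if and only if $(\delta_{i,p})$ has it.

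### 3.1 A criterion in any dimension

Let $\Delta=\{1,\dots,s\}^d$. Its *neighbours* are the cubes $\Delta+sk$ with $|k|=1$, and $\Delta^+$ is the union of $\Delta$ and its neighbours. Put

$$\psi(s)=\max_H\ \beta\big(\Delta,(\Delta^+)^c\mid H\big),$$

where $H$ runs over all unions of neighbours of $\Delta$, including the empty one. The conditioning configurations are averaged under the law of $\mathbf X$. No supremum over boundary conditions is taken.

**Theorem 3.1.** *Let $\mathbf X$ be a stationary Gibbs point process in $\mathbb R^d$ with bounded conditional intensity satisfying (2.1).*

*(i) If $\psi(s)=O(s^{-a})$ with $a>0$, then for every $b<a$ there is a representation with $q_i=O(|i|^{-b})$.*

*(ii) If $\psi$ is rapidly decreasing (respectively stretched exponential), there is a representation for which $(q_i)$ has the same property.*

### 3.2 Planar processes

In the plane, the conditioning on $H$ can be removed from the hypothesis.

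**Theorem 3.2.** *Let $\mathbf X$ be a stationary Gibbs point process in $\mathbb R^2$ with bounded conditional intensity satisfying (2.1).*

*(i) There is a representation with rapidly decreasing (respectively stretched exponential) coefficients $(q_i)$ if and only if $\beta_*$ is rapidly decreasing (respectively stretched exponential).*

*(ii) If $\beta_*(r)=O(r^{-a})$ with $a\ge16$, then for every $b<a-2$ there is a representation with $q_i=O(|i|^{-b})$.*

When the rate is exponential, bounds on covariances of events suffice.

**Theorem 3.3.** *Let $\mathbf X$ be as in Theorem 3.2. If $\alpha_*(r)=O(e^{-c_0r})$ for some $c_0>0$, then there is a representation with stretched exponential coefficients $(q_i)$. In particular, $\beta_*$ is stretched exponential.*

### 3.3 Attractive processes

The process is *attractive* if $\lambda(u,\mathbf x)\le\lambda(u,\mathbf y)$ whenever $\mathbf x\subset\mathbf y$. It is *tail trivial* if every event of $\bigcap_r\sigma(X_{I_r^c})$ has probability zero or one.

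**Theorem 3.4.** *Let $\mathbf X$ be an attractive stationary Gibbs point process in $\mathbb R^d$ with bounded conditional intensity satisfying (2.1).*

*(i) There is a representation with rapidly decreasing (respectively stretched exponential) coefficients $(q_i)$ if and only if $\mathbf X$ is tail trivial and $\operatorname{Cov}(N_0,N_i)$ is rapidly decreasing (respectively stretched exponential).*

*(ii) If $\mathbf X$ is tail trivial and $\operatorname{Cov}(N_0,N_i)=O(|i|^{-a})$ with $a>2d-1$, then for every $b<a-2d+1$ there is a representation with $q_i=O(|i|^{-b})$.*

These covariances are determined by the intensity and the pair correlation function.

### 3.4 Consequences

**Corollary 1.** *For $\mathbf X$ as in Theorem 3.1, Condition $\mathscr P$ holds in each of the following cases:*

*(a) $d=2$ and $\beta_*(r)=O(r^{-a})$ for some $a>16$;*

*(b) $d=2$ and $\alpha_*$ decreases exponentially;*

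*(c) $\mathbf X$ is attractive and tail trivial, and $\operatorname{Cov}(N_0,N_i)=O(|i|^{-a})$ for some $a>9d-1$;*

*(d) $\lambda$ is given by (2.2) and $z\int(1-e^{-g})<e$.*

Our last result concerns the area-interaction model

$$\lambda(u,\mathbf x)=z\exp\Big(-z\,\operatorname{vol}\Big(B(u,1)\setminus\bigcup_{v\in\mathbf x}B(v,1)\Big)\Big),\tag{3.3}$$

which is attractive and has range $R=2$. For $d\ge2$ and large $z$ it has more than one stationary Gibbs measure ([22], [3], [8]). Its *minimal phase* is the increasing limit of the finite-volume processes with empty boundary condition.

**Corollary 2.** *For $d\ge2$ and all sufficiently large $z$, the minimal phase of (3.3) has a representation with stretched exponential coefficients. Hence Condition $\mathscr P$ is compatible with phase coexistence.*

## 4 Proofs

### 4.1 Proof of Theorem 3.1

*Proof.* Fix an integer $h\ge1$. For $t\ge1$, put

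$$s_t=t^h,\qquad r_t=(2^d+1)s_t,\qquad L_t=2^{h+2}(2^d+1)\,t\,s_t,\qquad R_t=6(L_1+\dots+L_t).$$

Then $R_t=O(t^{h+2})$ and

$$r_{t+1}+\dots+r_{2t}\le L_t/4.\tag{4.1}$$

Let $\mu$ be the law of $(X_i)$. We construct independent random maps $T_1,T_2,\dots$ that preserve $\mu$, together with approximations $\widetilde T_t$.

*Step 1: updating one box.* Let $Q=\{1-L_t,\dots,L_t\}^d$. Tile $\mathbb Z^d$ by the cubes $\{1,\dots,s_t\}^d+s_tk$, so that $Q$ is a union of tiles. Colour each tile by $k$ modulo $2$. There are $2^d$ colours, and neighbouring tiles have different colours. List the tiles $\Delta_1,\Delta_2,\dots$ of $Q$ colour by colour, and put

$$D_k=Q^c\cup\Delta_1\cup\dots\cup\Delta_{k-1},\qquad H_k=D_k\cap\Delta_k^+.$$

Fix everywhere defined versions of the kernels

$$K_k=\mathcal L(X_{\Delta_k}\mid X_{D_k}),\qquad\widetilde K_k=\mathcal L(X_{\Delta_k}\mid X_{H_k}).$$

By (M), we may take $K_k$ to depend only on the sites of $\partial Q\cup\Delta_1\cup\dots\cup\Delta_{k-1}$.

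Given an input configuration, erase it in $Q$ and fill the tiles in order. For $\Delta_k$, first draw a *proposal* from $\widetilde K_k$, as a measurable function of a uniform variable and of the current configuration on $H_k$. With a second uniform variable, draw the final value from $K_k$, maximally coupled with the proposal. We speak of a *rejection* when the two differ. This is the *exact update* of $Q$. The *approximate update* uses the same uniform variables but always keeps the proposals.

Suppose that the input has law $\mu$ and is independent of the uniform variables. By induction on $k$, the current configuration on $D_k$ in the exact update has law $\mathcal L(X_{D_k})$. The exact update therefore preserves $\mu$. Since $H_k$ is a union of neighbours of $\Delta_k$,

$$\mathbb P(\text{rejection at }\Delta_k)=\beta(\Delta_k,D_k\setminus\Delta_k^+\mid H_k)\le\psi(s_t).\tag{4.2}$$

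In the approximate update, a tile reads only those neighbours which have an earlier colour or lie outside $Q$. A chain of such readings contains at most $2^d$ tiles of $Q$. This gives the following locality property.

**(L)** Given the uniform variables, the output of the approximate update at $i\in Q$ depends only on the input in $(i+I_{r_t})\setminus Q$.

*Step 2: one round.* In round $t$, mark each site independently with probability $L_t^{-d}$, and give each site its own uniform variables. A *centre* is a marked site with no other marked site within distance $5L_t$. The boxes $j+Q$ around the centres $j$ are at mutual distances greater than $3L_t$, so the update of one box does not read another. Let $T_t$ perform the exact update, and $\widetilde T_t$ the approximate update, in all these boxes. Both maps leave the other sites unchanged.

The maps commute with joint translations of the input and the noise. Their output at $i$ depends only on the input and the noise in $i+I_{6L_t}$. A finite window meets finitely many boxes, so $T_t$ preserves $\mu$.

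There are at least $L_t^d$ sites within distance $L_t/2$ of a given site $i$, and at most one of them is a centre. Hence

$$\mathbb P(\text{some centre of round }t\text{ is within }L_t/2\text{ of }i)\ge(1-L_t^{-d})^{(11L_t)^d}\ge4^{-11^d}.\tag{4.3}$$

*Step 3: forgetting the initial configuration.* Let $\varepsilon_j$ collect the marks and uniform variables at $j$ over all rounds. Let $W$ have law $\mu$ and be independent of $(\varepsilon_j)$. Writing compositions as products, define

$$Z^{(n)}=T_1\cdots T_nW,\qquad Y^{(t)}=T_1\cdots T_t\,\widetilde T_{t+1}\cdots\widetilde T_{2t}\,\emptyset.$$

The field $Z^{(n)}$ has law $\mu$, while $Y_0^{(t)}$ is a function of $(\varepsilon_j)_{|j|\le R_{2t}}$. We claim that for all $n\ge2t$,

$$\mathbb P\big(Z_0^{(n)}\ne Y_0^{(t)}\big)\le e_t:=Ct^{2d+1}\max_{t<u\le2t}\psi(u^h)+Ct^{(h+2)d}e^{-ct}.\tag{4.4}$$

Put $W'=T_{2t+1}\cdots T_nW$. Let $E_1$ be the event that, in the computation of $T_{t+1}\cdots T_{2t}W'$, no rejection occurs in a box meeting $I_{R_{2t}}$. The input of each round has law $\mu$ and is independent of the noise of that round. In each of these $t$ rounds, the boxes concerned contain at most $C(R_{2t}/s_t)^d\le Ct^{2d}$ tiles. Applying (4.2) conditionally on the marks of the round, we bound $\mathbb P(E_1^c)$ by the first term of $e_t$. On $E_1$, downward induction on $u$ gives

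$$T_u\cdots T_{2t}W'=\widetilde T_u\cdots\widetilde T_{2t}W'\quad\text{on }I_{R_{u-1}},\qquad t<u\le2t.\tag{4.5}$$

Let $E_2$ be the event that, for every $i\in I_{R_t}$, some round $u\in(t,2t]$ has a centre within $L_u/2$ of $i$. By (4.3) and the independence of the rounds, $\mathbb P(E_2^c)$ is bounded by the second term of $e_t$.

Take such $i$ and $u$. By (L), the value $(\widetilde T_{t+1}\cdots\widetilde T_{2t}x)_i$ reads the output of round $u$ only at sites $j$ with $|j-i|\le r_{t+1}+\dots+r_{u-1}$. By (4.1), the sets $j+I_{r_u}$ all lie inside one box of round $u$. By (L) again, the output at these sites does not depend on the input. Thus, on $E_2$, the restriction of $\widetilde T_{t+1}\cdots\widetilde T_{2t}x$ to $I_{R_t}$ is the same for all $x$.

Finally, $(T_1\cdots T_tx)_0$ reads $x$ only in $I_{R_t}$. Together with (4.5), this shows that $Z_0^{(n)}=Y_0^{(t)}$ on $E_1\cap E_2$, which proves (4.4).

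*Step 4: conclusion.* In case (i) choose $h$ with $ah>2d+1$, and in case (ii) choose $h=1$. Then $e_t\to0$ and $\sum_ke_{2^k}<\infty$. Comparing with $Z^{(n)}$ for large $n$ gives $\mathbb P(Y_0^{(t)}\ne Y_0^{(t')})\le e_t+e_{t'}$. By the Borel–Cantelli lemma, each sequence $(Y_i^{(2^k)})_k$ is almost surely eventually constant. The limit field $Y$ has the form (3.1), and $\mathbb P(Y_0\ne Y_0^{(t)})\le e_t$.

For finite $V$ we have $\mathbb P(Y_V\ne Z_V^{(2t)})\le2|V|e_t\to0$, so $Y$ has law $\mu$. If $|i|>R_{2t}$, then $Y_i^{(t)}$ does not involve $\varepsilon_0$, whence $q_i\le2e_t$. We may take $t$ of order $|i|^{1/(h+2)}$, and (ii) follows. In case (i) we obtain

$$q_i=O\big(|i|^{-(ah-2d-1)/(h+2)}\big),$$

and $(ah-2d-1)/(h+2)$ exceeds $b$ for large $h$. □

### 4.2 Proof of Theorem 3.2

*Proof.* Necessity in (i) follows from the next lemma, which holds in every dimension.

**Lemma 1.** *For any representation, put $\tau(r)=\sum_{|k|\ge r/2}q_k$. Then $\beta_*(r)\le2\tau(r)$, and $|\operatorname{Cov}(N_0,N_i)|\le C\tau(|i|)^{1/2}$ for $i\neq0$.*

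*Proof.* Let $X^S$ be obtained by resampling the $\varepsilon_j$ with $j\in S$. For finite $S$, resampling them one at a time gives $\mathbb P(X_i\ne X_i^S)\le\sum_{j\in S}q_{i-j}$. To extend this to infinite $S$, identify the state space with a Borel subset of $[0,1]$. Then $F$ is an $\mathbb L^1$ limit of functions of finitely many coordinates. Thus $X_i^{S_n}\to X_i^S$ in probability for finite sets $S_n\uparrow S$, and the bound passes to the limit.

Let $\operatorname{dist}(A,B)\ge r$. Recompute $X_A$ after resampling all variables at distance at least $r/2$ from $A$. Do the same for $B$, with a further independent copy of the variables. The two results are independent and have the correct marginals. They coincide with $(X_A,X_B)$ outside an event of probability at most $(|A|+|B|)\tau(r)$. This gives the first bound, and the Cauchy–Schwarz inequality gives the second. □

Now let $d=2$, and define

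$$\phi(n,r)=\sup_Q\ \beta\big(Q,\{j:\operatorname{dist}(j,Q)\ge r\}\big).$$

Here $Q$ runs over rectangles with at most $n$ sites on each side, and $\phi(n,r)=0$ if $n<1$. For integer $r$, property (M) allows us to replace the exterior set by the *shell* $\{j:\operatorname{dist}(j,Q)=r\}$, and $Q$ by its outermost layer. Hence

$$\phi(n,r)\le48n^2\beta_*(r),\qquad1\le r\le n.\tag{4.6}$$

The next lemma is a Cantor-type dissection. It shows that all but a few sites of a curve are nearly independent of a set $G$, even if the curve touches $G$.

**Lemma 2.** *Let $w_0\ge w_1\ge\dots\ge w_J\ge1$ be integers. Let $S$ be a disjoint union of $M$ horizontal or vertical segments, each with at most $w_0$ sites, and let $G$ be disjoint from $S$. Assume that, for each $w\le w_1$, every site which is not among the first $w$ or last $w$ sites of its segment is at distance at least $w$ from $G$ and from the other segments. Then there is $S'\subset S$ with*

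$$|S\setminus S'|\le M2^Jw_J,\qquad\beta(S',G)\le2M\sum_{j<J}2^j\phi(w_j-2w_{j+1},w_{j+1}).$$

*Proof.* The segments are the intervals of level $0$. Consider an interval of level $j<J$, which has at most $w_j$ sites. If it has more than $2w_{j+1}$ sites, its first and last $w_{j+1}$ sites form two intervals of level $j+1$, and we call the rest its *core*. Otherwise, split it into at most two intervals of level $j+1$, each with at most $w_{j+1}$ sites. Let $S'$ be the union of the cores. There are at most $M2^j$ intervals of level $j$, which gives the first bound.

Order the cores by increasing level. A core of level $j$ has at most $w_j-2w_{j+1}$ sites, and is at distance at least $w_{j+1}$ from $G$ and from all earlier cores. Detach the cores one at a time, in reverse order. This shows that the joint law of $X_G$ and the configurations on the cores is within

$$\eta=M\sum_{j<J}2^j\phi(w_j-2w_{j+1},w_{j+1})$$

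of the product of their marginals. The same holds with $X_G$ omitted. The triangle inequality gives $\beta(S',G)\le2\eta$. □

**Proposition 1.** *Assume that $\phi(n,\lceil n^{1/4}\rceil)=O(n^{-2})$. For all large $s$ and all integers $1\le m\le\sqrt s$, put $\ell=\lfloor s/(6m)\rfloor$ and $\theta=\exp(-24\kappa(\log s)^{5/6})$. Then*

$$\psi(s)\le e^{-\theta m/2}+4e^{-m/50}+2m\,\phi(3s,\ell).\tag{4.7}$$

*Proof.* Fix a union $H$ of neighbours of $\Delta$. For $0\le j\le3m$, put

$$S_j=\{i:\operatorname{dist}(i,\Delta)=s-j\ell\},\qquad\mathcal F_j=\sigma\big(X_H;\ X_i,\ \operatorname{dist}(i,\Delta)\ge s-j\ell\big).$$

These shells lie in $\Delta^+$, at distance at least $s/2$ from $\Delta$. For $0\le k<m$, let $A_k$ be the annulus between $S_{3k}$ and $S_{3k+2}$, both included, and put

$$G_k=S_{3k}\cup S_{3k+2}\cup(H\cap A_k).$$

*Step 1: dissecting the middle shells.* Cut $S_{3k+1}$ into its four sides, assigning the corners to the horizontal sides. Cut each side where it passes from one neighbour of $\Delta$ to another. Then $S_{3k+1}\setminus H$ is a union of at most $12$ segments, each with at most $s$ sites.

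Let $w_0=s$ and $w_{j+1}=\lceil w_j^{1/4}\rceil$. For large $s$ we have $w_1\le\ell$, and the hypothesis of Lemma 2 holds with $G=G_k$. Indeed, take a site of a horizontal segment that is not among its first or last $w$ sites, where $w\le w_1$. A cube of $H$ in another column is at horizontal distance at least $w$ from this site. A cube of $H$ in the same column is at vertical distance at least $s/2$. The other segments are at distance at least $w$, and the adjacent shells at distance at least $\ell$. Vertical segments are treated in the same way.

Let $J$ be the first index with $w_J\le(\log s)^{1/3}$. Since $w_j\le3s^{4^{-j}}$, we have $4^{J-1}\le\log s$ for large $s$, that is, $2^J\le2(\log s)^{1/2}$. For $j<J$, the assumption gives $\phi(w_j,w_{j+1})\le C(\log s)^{-2/3}$. Lemma 2 therefore splits $S_{3k+1}\setminus H$ into two parts $S_k'$ and $S_k''$ such that, for large $s$,

$$|S_k''|\le24(\log s)^{5/6},\qquad\beta(S_k',G_k)\le C(\log s)^{-1/6}\le\tfrac1{20}.\tag{4.8}$$

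*Step 2: most of the shells are weakly influenced.* Define

$$U_k=\big\|\mathcal L(X_{S_k'}\mid X_{G_k})-\mathcal L(X_{S_k'})\big\|,\qquad V_k=\big\|\mathcal L(X_{S_k'}\mid\mathcal F_{3k})-\mathcal L(X_{S_k'})\big\|.$$

The set $A_k\setminus G_k$ contains $S_k'$, and its boundary lies in $G_k$. By (M), conditioning $X_{S_k'}$ on both $\mathcal F_{3k}$ and $X_{G_k}$ is the same as conditioning it on $X_{G_k}$. Convexity then gives $V_k\le\mathrm E[U_k\mid\mathcal F_{3k}]$.

The variable $U_k\in[0,1]$ is a function of $X_{A_k}$, and $\mathrm EU_k\le1/20$ by (4.8). The annulus $A_k$ lies in a square of side at most $3s$ whose distance from $A_0\cup\dots\cup A_{k-1}$ is at least $\ell$. So the joint law of the $U_k$ is within $m\phi(3s,\ell)$ of the product of their laws. Hoeffding's inequality yields

$$\mathbb P\Big(\sum_kU_k>\frac{3m}{20}\Big)\le e^{-m/50}+m\phi(3s,\ell).$$

Moreover, $U_k$ is $\mathcal F_{3k+3}$-measurable. By the Azuma–Hoeffding inequality, $\sum_k(\mathrm E[U_k\mid\mathcal F_{3k}]-U_k)$ exceeds $m/10$ with probability at most $e^{-m/50}$. Consequently,

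$$\mathbb P\Big(\sum_kV_k>\frac m4\Big)\le2e^{-m/50}+m\phi(3s,\ell).\tag{4.9}$$

*Step 3: coupling.* By (M), conditionally on $X_H$, the sequence $X_{S_0},\dots,X_{S_{3m}},X_\Delta$ is a Markov chain, and $V_k$ is a function of $(X_H,X_{S_{3k}})$. Run two copies of this chain with the same $X_H$ and conditionally independent initial states. Couple each transition maximally, so that the copies stay together once they meet. Write $\bar X$ and $\bar V_k$ for the second copy. By (M) and convexity,

$$\beta(\Delta,(\Delta^+)^c\mid H)\le\beta(\Delta,S_0\mid H)\le\mathbb P(X_\Delta\ne\bar X_\Delta).$$

Consider the transition from $S_{3k}$ to $S_{3k+1}$. By (D) and (4.8),

$$\mathcal L(X_{S_k'},X_{S_k''}\mid\mathcal F_{3k})\ \ge\ \theta\,\mathcal L(X_{S_k'}\mid\mathcal F_{3k})\otimes\delta_\emptyset,$$

and likewise for the second copy. The copies already agree on $H$. Given their joint past, they therefore agree on $S_{3k+1}$ with probability at least

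$$p_k=\theta\,(1-V_k-\bar V_k)_+.$$

This quantity is known before the transition. Since $(1-p)e^p\le1$, the sequence

$$\mathbb 1\{X_{S_{3k+1}}\ne\bar X_{S_{3k+1}}\}\exp(p_0+\dots+p_k),\qquad0\le k<m,$$

is a supermartingale with mean at most one. Thus the probability that the copies never meet and $\sum_kp_k\ge\theta m/2$ is at most $e^{-\theta m/2}$. If $\sum_kp_k<\theta m/2$, then $\sum_kV_k$ or $\sum_k\bar V_k$ exceeds $m/4$. Applying (4.9) to each copy gives (4.7). □

Suppose now that $\beta_*(r)=O(r^{-a})$ with $a\ge16$. By (4.6), Proposition 1 applies. Take $m=\lfloor s^\epsilon\rfloor$ with $0<\epsilon\le1/2$. Since $\theta=s^{-o(1)}$, the first two terms of (4.7) are stretched exponential. The third is at most $Cs^{2+\epsilon}\beta_*(\ell)$, and $\ell\ge cs^{1-\epsilon}$. Taking $\epsilon$ small gives $\psi(s)=O(s^{-a'})$ for every $a'<a-2$. Taking $\epsilon=1/2$ shows that $\psi$ is rapidly decreasing, or stretched exponential, whenever $\beta_*$ is. Theorem 3.1 completes the proof. □

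### 4.3 Proof of Theorem 3.3

*Proof.* The following inequality converts $\alpha$ into $\beta$. Its cost depends only on the part of a separating set which has not already been decoupled.

**Lemma 3.** *Let $A,S,B$ be disjoint finite sets such that $X_A$ and $X_B$ are independent given $X_S$. For every $S'\subset S$,*

$$\beta(A,B)\le\beta(A,S')+2\big(e^{\kappa|S\setminus S'|}\alpha(S,B)\big)^{1/2}.$$

*Proof.* Put $S''=S\setminus S'$ and fix $u>0$. Let $P$ and $P'$ be the laws of $X_S$ and $X_{S'}$, and let $P_a$ and $P_a'$ be their laws given $X_A=a$. Let $p(y\mid x)$ be the $\pi_{S''}$-density of $X_{S''}$ given $X_{S'}=x$, and let $p(y\mid a,x)$ be its density given also $X_A=a$. Define

$$\nu_a(dx,dy)=(P_a'\wedge P')(dx)\;p(y\mid a,x)\,\mathbb 1\{p(y\mid x)\ge1/u\}\;\pi_{S''}(dy).$$

Then $\nu_a\le P_a$. By (D), $\nu_a=f_aP$ with $0\le f_a\le ue^{\kappa|S''|}$. The mass $\epsilon_a$ of $P_a-\nu_a$ is at most $\|P_a'-P'\|+P_a\{p(y\mid x)<1/u\}$. Its average over $a$ is therefore at most $\beta(A,S')+1/u$.

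For $E\in\sigma(X_B)$, conditional independence gives $\mathbb P(E\mid X_A=a)=\int\mathbb P(E\mid X_S)\,dP_a$. Splitting $P_a$ into $\nu_a$ and the remainder, we get

$$|\mathbb P(E\mid X_A=a)-\mathbb P(E)|\le|\operatorname{Cov}(f_a(X_S),\mathbb 1_E)|+\epsilon_a\le ue^{\kappa|S''|}\alpha(S,B)+\epsilon_a.$$

The last step writes $f_a$ as the integral of the indicators of its level sets. Take the supremum over $E$, average over $a$, and optimize in $u$. □

We first treat small rectangles. Choose $K\ge1$ with $8\kappa/K\le c_0/2$, and let $Q$ have sides at most $n\le r/K$. Apply Lemma 3 with $A=Q$, $S=\partial Q$, $S'=\emptyset$ and $B$ the shell at distance $r\ge2$. Since $|\partial Q|\le8n$, this gives

$$\phi(n,r)\le Ce^{-cr}\qquad\text{for }n\le r/K.\tag{4.10}$$

Call $\zeta\ge1$ *admissible* if, for every constant $L$, the function $\phi(Lr^\zeta,r)$ is stretched exponential in $r$. We show that there are arbitrarily large admissible exponents.

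Let $Q$ have sides at most $Lr^\zeta$, and let $S$ and $B$ be its shells at distances $r$ and $2r$. Then $\alpha(S,B)\le Cr^{2\zeta}e^{-c_0r}$. By (M) and Lemma 3, $\zeta$ is admissible if we can find $S'\subset S$ such that, uniformly in $Q$,

$$|S\setminus S'|=o(r)\quad\text{and}\quad\beta(Q,S')\text{ is stretched exponential in }r.\tag{4.11}$$

We obtain $S'$ by cutting the sides of $S$ into segments of at most $w_0$ sites and applying Lemma 2 with $G=Q$. Its geometric hypothesis holds whenever $w_1\le r$.

First let $\rho=K/(2K+1)\in[1/3,1/2)$, and take

$$w_0=r,\qquad w_{j+1}=\lceil\rho w_j\rceil,\qquad J=\Big\lfloor\frac{\log r}{2\log(1/\rho)}\Big\rfloor.$$

Then $w_j-2w_{j+1}\le w_{j+1}/K$, so (4.10) applies to each core. Also $\sqrt r\le w_J\le5\sqrt r$, and $2^J\le r^{1/2-2\eta}$ for some $\eta>0$ because $\rho<1/2$. For $\zeta=1+\eta$ there are $O(r^\eta)$ segments, and so $|S\setminus S'|=O(r^{1-\eta})$. Thus (4.11) holds and $1+\eta$ is admissible.

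Next suppose that $\zeta_0>1$ is admissible, and let $\zeta=\zeta_0+1/2$. Take $w_j=\lceil r^{\zeta_0^{1-j}}\rceil$, with $J$ fixed so that $\zeta_0^{1-J}<1/2$. Then $w_1=r$ and $w_j-2w_{j+1}\le w_{j+1}^{\zeta_0}$, so the bound of Lemma 2 on $\beta(Q,S')$ is stretched exponential. There are $O(r^{1/2})$ segments, whence $|S\setminus S'|=o(r)$. Thus $\zeta_0+1/2$ is admissible.

It follows that $\phi(n,\lceil n^{1/4}\rceil)$ is stretched exponential in $n$. Proposition 1 with $m=\lfloor\sqrt s\rfloor$ shows that $\psi$ is stretched exponential. Theorem 3.1 and Lemma 1 conclude the proof. □

### 4.4 Proof of Theorem 3.4

*Proof.* We use two results on finite Gibbs processes in a bounded window ([9]).

- *Comparison.* If their conditional intensities satisfy $\lambda_1(u,\mathbf x)\le\lambda_2(u,\mathbf y)$ whenever $\mathbf x\subset\mathbf y$, two such processes can be coupled so that the first is contained in the second.
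- *FKG inequality.* Increasing square integrable functions of an attractive process have nonnegative covariance.

Under positive association, two-point covariances are known to control more general covariances and the $\alpha$-mixing coefficients ([17], [20]). We need a bound in total variation which survives conditioning.

**Proposition 2.** *If $\mathbf X$ is attractive and tail trivial, then for all disjoint finite sets $A,B,H$,*

$$\beta(A,B\mid H)\le2e^\kappa\operatorname{Cov}(N_A,N_B).\tag{4.12}$$

*Proof.* We first work under the Gibbs law in a finite box containing $A\cup B\cup H$, with a fixed boundary condition. Reveal the sites of $B$ one at a time. Let $j$ be the current site, and let $D$ be the union of $H$ and the earlier sites. Put

$$\nu_x=\mathcal L(X_A\mid X_D=x),\qquad\nu_{x,y}=\mathcal L(X_A\mid X_D=x,X_j=y),$$

and let $m_x$ and $m_{x,y}$ be the corresponding means of $N_A$.

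By comparison, $\nu_{x,\emptyset}$ is stochastically smaller than every $\nu_{x,y}$, and hence than their mixture $\nu_x$. Two nested configurations are equal unless their numbers of points differ. The distance between two ordered laws is therefore at most the difference of their mean counts. Passing through $\nu_{x,\emptyset}$, we obtain

$$\mathrm E\big[\|\nu_{x,X_j}-\nu_x\|\ \big|\ X_D=x\big]\le2(m_x-m_{x,\emptyset}).$$

Put $\chi_j=\mathbb 1\{X_j\ne\emptyset\}$. By (D),

$$\operatorname{Cov}(N_A,\chi_j\mid X_D=x)=\mathbb P(X_j=\emptyset\mid X_D=x)\,(m_x-m_{x,\emptyset})\ge e^{-\kappa}(m_x-m_{x,\emptyset}).$$

By comparison again, $\mathrm E[N_A\mid X_D]$ and $\mathrm E[\chi_j\mid X_D]$ are increasing functions of $X_D$, so their covariance is nonnegative. The function $N_j-\chi_j$ is also increasing. Therefore

$$\mathrm E\operatorname{Cov}(N_A,\chi_j\mid X_D)\le\operatorname{Cov}(N_A,\chi_j)\le\operatorname{Cov}(N_A,N_j).$$

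Combining the last three displays and summing over $j\in B$ proves (4.12) in finite volume.

Now let $V=A\cup B\cup H$, and let $f(x;X_{\partial V})$ be the bounded density in (D). For large $n$, the law $\mathcal L(X_V\mid X_{I_n^c})$ has density $\mathrm E[f(x;X_{\partial V})\mid X_{I_n^c}]$. By backward martingale convergence and tail triviality, this tends in $\mathbb L^1$ to $\mathrm Ef(x;X_{\partial V})$ for every $x$. Integrating in $x$, we find boundary conditions along which the finite-volume laws of $X_V$ converge to $\mathcal L(X_V)$ in total variation.

The covariances converge, because the densities are uniformly bounded. The left side of (4.12) is the distance between $\mathcal L(X_V)$ and the law built from $\mathcal L(X_B,X_H)$ and the kernel $\mathcal L(X_A\mid X_H)$. It changes by at most $4\epsilon$ when $\mathcal L(X_V)$ changes by $\epsilon$ in total variation. Hence (4.12) passes to the limit. □

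By (M), the set $(\Delta^+)^c$ in the definition of $\psi$ may be replaced by $\partial\Delta^+$. Proposition 2 gives

$$\psi(s)\le Cs^{2d-1}\sup_{|i|>s}\operatorname{Cov}(N_0,N_i).$$

Theorem 3.1 now yields (ii) and sufficiency in (i).

Conversely, suppose that $(q_i)$ is rapidly decreasing or stretched exponential. By Lemma 1, the covariances and $\beta_*$ have the same property. For fixed $k$, property (M) gives

$$\beta(I_k,I_n^c)=\beta(I_k,\partial I_n)\le C|I_k|\,n^{d-1}\beta_*(n-k)\longrightarrow0.$$

A tail event is thus independent of every $X_{I_k}$, and hence of itself. □

### 4.5 Proof of Corollary 1

*Proof.* By (3.2), Condition $\mathscr P$ holds as soon as $q_i=O(|i|^{-b})$ for some $b>7d$. Cases (a), (b) and (c) therefore follow from Theorems 3.2, 3.3 and 3.4.

For (d), we use Theorem 2 of [15], whose hypothesis is implied by $z\int(1-e^{-g})<e$. Consider two finite Gibbs processes with potential $g$ and activity functions bounded by $z$. That theorem bounds the total variation distance between their restrictions to a set $\Lambda$ by $C\operatorname{vol}(\Lambda)e^{-cr}$, where $r$ is the distance from $\Lambda$ to the set on which the activities differ.

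Given $X_H$ and $X_{(\Delta^+)^c}$, the process in the remaining cells is of this type. Its activity is $z\exp(-\sum_vg(v-u))$, the sum running over the given points. Changing $X_{(\Delta^+)^c}$ alters this activity only in cells adjacent to $(\Delta^+)^c$. Hence $\psi(s)\le Cs^de^{-cs}$, and Theorem 3.1 applies. □

### 4.6 Proof of Corollary 2

*Proof.* The minimal phase is stochastically smaller than every Gibbs measure for (3.3). It is therefore stationary and extremal, and hence tail trivial. By Theorem 3.4, it remains to bound the covariances. Call a cell *occupied* if it contains a point, and call two cells adjacent if their indices are at distance one. We first show that, for large $z$,

$$\mathbb P(\text{a path of occupied cells joins }I_1\text{ to }I_r^c)\le Ce^{-cr}.\tag{4.13}$$

We use the random-cluster argument of [3] and [8]. Take independent Poisson processes of intensity $z$, namely $\mathbf Y^-$ in a bounded window $\Lambda$ and $\mathbf Y^+$ in $\mathbb R^d$. Condition on the absence of pairs of opposite signs at distance at most one. Then $\mathbf Y^-$ is the process (3.3) in $\Lambda$ with empty boundary condition.

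Join points of $\mathbf Y=\mathbf Y^-\cup\mathbf Y^+$ at distance at most one. The density of $\mathbf Y$ with respect to the Poisson law of intensity $z$ is proportional to $2^k$, where $k$ counts the components contained in $\Lambda$. Adding a point decreases $k$ by at most a constant $k_d$. By comparison, $\mathbf Y$ contains a Poisson process of intensity $2^{-k_d}z$.

Divide each cell into equal cubes of side at most $1/(2\sqrt d)$. Call the cell *good* if each of these cubes contains a point of that Poisson process. Cells are good independently, with probability tending to one as $z\to\infty$. All points of $\mathbf Y$ in a connected set of good cells belong to one component. An infinite connected set of good cells thus contains no point of $\mathbf Y^-$. For $d\ge2$ and large $z$, the standard Peierls estimate for site percolation bounds by $Ce^{-cr}$ the probability of a path from $I_1$ to $I_r^c$ that avoids all infinite clusters of good cells. The bound is uniform in $\Lambda$, and letting $\Lambda\uparrow\mathbb R^d$ gives (4.13).

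For a finite set $V\ni0$, let $m_V$ be the mean of $N_0$ under the Gibbs law in $V$ with empty boundary condition. By comparison, $m_V$ increases with $V$, and

$$\xi:=\mathrm E[N_0\mid X_{I_r^c}]-m_{I_r}\in[0,\kappa].$$

Let $\Gamma$ be the union of the clusters of occupied cells that meet $I_r^c$, and put $U=I_r\setminus(\Gamma\cup\partial\Gamma)$. The cells of $\partial U$ are empty, and the event $\{U=V\}$ is determined by $X_{V^c}$. By (M), $\mathrm E[N_0\mathbb 1\{0\in U\}]\le m_{I_r}$. The Cauchy–Schwarz inequality and (4.13) then give

$$\mathrm E\,\xi\le\mathrm E[N_0\mathbb 1\{0\notin U\}]\le Ce^{-cr}.$$

For $|i|=r+1$, we conclude that

$$|\operatorname{Cov}(N_0,N_i)|=|\operatorname{Cov}(\xi,N_i)|\le(\kappa\,\mathrm E\xi)^{1/2}\|N_0\|_2\le Ce^{-cr}.$$

Theorem 3.4 completes the proof. □
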